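\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ic}{\mathrm{i}}
\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}[2]{\{#1,#2\}_N}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Rank one suffices in the Zeitlin model: finite-time approximation of Euler flows with bounded vorticity on the sphere}
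\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeitlin's model replaces the Euler equations on the sphere by an isospectral flow of $N\times N$ matrices. Its low-rank solutions are cheap to compute, but they have been justified only for data close to a low-rank matrix. We show that every Euler flow with bounded vorticity is a limit of \emph{rank-one} solutions, in the energy norm and on any bounded time interval. More generally, under a mild growth condition on the spectra, a sequence of co-adjoint orbits contains solutions converging to the flow if and only if the spectra asymptotically majorize the vorticity. For a smooth nonzero flow and ranks $r$ up to a small multiple of $N$, the best error of a rank-$r$ solution has the exact order $\sqrt{\log(eN/r)/(rN)}$. Finally, for smooth data and a stream matrix truncated at degree $N^\delta$, $0<\delta<1/2$, the retained modes of a rank-one solution reproduce the full-rank solution to all orders in $1/N$ on bounded time intervals. This model is isospectral and Lie--Poisson, and its vector field costs $O(N^{1+2\delta})$ operations. The exponent $1/2$ is optimal.
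\end{abstract}

\section{Introduction}

An ideal incompressible fluid with velocity $u$ and pressure $p$ obeys the Euler equations
\begin{equation}\label{eq:IE}
\partial_t u+\nabla_u u+\nabla p=0,\qquad \operatorname{div}u=0 .
\end{equation}
Arnold \cite{Arnold} identified their solutions with geodesics on the group of volume-preserving diffeomorphisms. On the sphere, Zeitlin's model \cite{Z91,Z04} keeps this structure in finite dimensions: the vorticity becomes an $N\times N$ matrix, which evolves by an isospectral Lie--Poisson flow. Convergence to sufficiently regular Euler flows was proved by Gallagher \cite{Gallagher} on the torus and by Modin and Viviani \cite{MV24} on the sphere. In these results the initial matrix is the quantized vorticity, and its eigenvalues stand for the values of the vorticity. A time step needs products of dense matrices and costs $O(N^3)$ operations \cite{CVM}.

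Pagliantini \cite{P24} used the conservation of rank to lower this cost. The method of \cite{P24} keeps the $r$ dominant eigenvalues of the initial matrix and evolves their eigenvectors. A step then costs $O(N^2r)$ operations, and less if the stream matrix is truncated; see also \cite[Section 7.4]{MV25}. The error bound of \cite{P24} is proportional to the size of the discarded eigenvalues and is not uniform in $N$. The method is effective for a few concentrated vortex blobs. For a fixed smooth vorticity, however, its velocity tends to zero whenever $r=o(N)$ (Remark~\ref{rem:svd}). This leaves open which flows the low-rank dynamics can describe, and how accurately.

In this work we answer both questions on a fixed, arbitrary time interval. The restriction to concentrated vortices turns out to come from the choice of the initial matrix. Our results are the following.
\begin{enumerate}
\item \emph{Every flow with bounded vorticity is a limit, in the energy norm, of rank-one solutions of the unmodified Zeitlin model} (Corollary~\ref{cor:one}). This follows from a characterization of the co-adjoint orbits on which a given flow can be approximated. Under a growth condition on the spectra, it is necessary and sufficient that they asymptotically majorize the vorticity (Theorem~\ref{thm:orbit}). The eigenvalues need not approximate the values of the vorticity.
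\item \emph{For a smooth nonzero flow and $1\le r\le cN$, the smallest error in the energy norm among solutions of rank at most $r$ is comparable to}
\[
\varepsilon(r,N):=\sqrt{\frac{\log(eN/r)}{rN}} .
\]
Here $c$ and the implied constants depend only on the flow and the time interval (Theorem~\ref{thm:rate}). In particular, the logarithm cannot be removed.
\item \emph{For smooth data, one vector in $\C^N$ reproduces the full-rank solution to all orders in $1/N$.} For this, the stream matrix and the output are restricted to degrees $\ell\le N^\delta$, with any fixed $0<\delta<1/2$ (Theorem~\ref{thm:filter}). The statement is false for $\delta>1/2$. An explicit isospectral time discretization reaches the error $O(N^{-2})$ in $O(N^{2+2\delta})$ operations in total, after initialization (Proposition~\ref{prop:time}).
\end{enumerate}

The first two results rest on a stability estimate, uniform in $N$, that needs regularity of only one of the two solutions being compared. The other solution may have low rank and very large enstrophy, as long as the excess lies at small scales. This is a matrix version of the relative energy argument for weak--strong uniqueness; see, e.g., \cite{BDS}. Ben Porat \cite{BP} used a modulated energy to derive the Euler equations from a different quantum system, the magnetic von Neumann equation. Low-rank Clebsch variables appear in another isospectral discretization of fluids in \cite{Vak}. Majorization is known to describe the weak closures of classical vorticity orbits; see \cite{DD} and \cite[Section 4]{MV24}. To our knowledge, the three results above are new. Other borrowed ideas are credited where they are used.

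The paper is organized as follows. Section~\ref{sec:back} fixes the notation, and Section~\ref{sec:stab} contains the estimates that are uniform in $N$. Section~\ref{sec:orbit} treats general co-adjoint orbits, and Section~\ref{sec:rate} determines the optimal rank-$r$ error. The truncated model and its complexity are studied in Section~\ref{sec:filter}. Section~\ref{sec:concl} discusses the limits of the results.

\section{Background}\label{sec:back}

\subsection{Vorticity formulation of the Euler equations}

Fix $T>0$, and let $\mu$ be the area measure on $\Stwo\subset\mathbb{R}^3$, normalized to mass one. With $\{f,g\}=x\cdot(\nabla f\times\nabla g)$, equations \eqref{eq:IE} read
\begin{equation}\label{eq:vort}
\partial_t\omega+\{\psi,\omega\}=0,\qquad \Delta\psi=\omega,\qquad u=x\times\nabla\psi .
\end{equation}
The initial vorticity $\omega_0$ is always real and has zero mean. We use the classical well-posedness theory \cite{Yud}, \cite[Chapter 17]{Taylor}. Each $\omega_0\in L^\infty$ has a unique global solution with bounded vorticity, which is smooth if $\omega_0$ is. If a sequence of data is bounded in $L^\infty$ and converges in $L^2$, then the velocities converge in $C([0,T];L^2)$.

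Let $\Hc_\ell$ be the space of complex spherical harmonics of degree $\ell$, let $f_\ell$ be the component of $f$ in $\Hc_\ell$, and put $\lambda_\ell=\ell(\ell+1)$. We write $\norm{f}$ for the norm of $L^2(\mu)$, and
\begin{equation}\label{eq:sob}
\norm{f}_s^2=\sum_{\ell\ge1}\lambda_\ell^s\norm{f_\ell}^2,\qquad s\in\mathbb{R}.
\end{equation}
Thus $\norm{u}=\norm{\omega}_{-1}$, which we call the energy norm.

Let $x_+=x_1+\ic x_2$. The highest weight vector $x_+^\ell\in\Hc_\ell$ satisfies
\[
\norm{x_+^\ell}^2=\int_0^1(1-z^2)^\ell\,dz=\frac{4^\ell(\ell!)^2}{(2\ell+1)!}\ge\frac1{\ell+1}.
\]
Put $h=x_+^\ell/\norm{x_+^\ell}$. For $f\in\Hc_\ell$, Schur orthogonality gives $f=(2\ell+1)\int_{SO(3)}\ip{Rh}{f}Rh\,dR$ and $\int|\ip{Rh}{f}|^2dR=\norm{f}^2/(2\ell+1)$. Hence every rotation-invariant seminorm $\mathcal N$ on $\Hc_\ell$, $\ell\ge1$, satisfies
\begin{equation}\label{eq:avg}
\mathcal N(f)\le3\ell\,\mathcal N(x_+^\ell)\,\norm{f},\qquad f\in\Hc_\ell .
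\end{equation}

\subsection{The Zeitlin model on $\Stwo$}

We work with Hermitian matrices. Multiplication by $-\ic$ gives the skew-Hermitian form of the model used in \cite{P24}. For $N\ge2$ set $\tau=N^{-1}\Tr$, $\ip{F}{G}=\tau(F^*G)$ and $\norm{F}^2=\ip FF$. The operator norm is $\norm{F}_\infty$. Let $J_1,J_2,J_3$ be the standard spin matrices of size $N$, with $[J_1,J_2]=\ic J_3$ and cyclically. Define
\[
\hbar=\frac{2}{\sqrt{N^2-1}},\qquad \br FG=\frac{[F,G]}{\ic\hbar},\qquad \nabla_aF=-\ic[J_a,F],\qquad \Delta_N=\sum_{a=1}^3\nabla_a^2 .
\]
The $\nabla_a$ are skew-adjoint derivations. On Hermitian matrices the form $\ip{F}{\br GH}$ is real and totally antisymmetric.

Under rotations, $\C^{N\times N}=V_0\oplus\dots\oplus V_{N-1}$, where $V_\ell\simeq\Hc_\ell$ and $\Delta_N=-\lambda_\ell$ on $V_\ell$ \cite{HY}. Each $V_\ell$ has an orthonormal basis $T_{\ell m}$, $|m|\le\ell$, with $T_{\ell m}$ supported on the $m$th diagonal. We define $\norm{F}_s$ by \eqref{eq:sob}; it ignores multiples of the identity. For integers $k\ge1$ we have $\norm{F}_k^2=\sum_{a_1,\dots,a_k}\norm{\nabla_{a_1}\cdots\nabla_{a_k}F}^2$. Schur's lemma gives $\sum_mT_{\ell m}^*T_{\ell m}=(2\ell+1)I$, so by the Cauchy--Schwarz inequality
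\begin{equation}\label{eq:sup}
\norm{F_\ell}_\infty\le\sqrt{2\ell+1}\,\norm{F_\ell},\qquad \norm{F-\tau(F)I}_\infty\le C\norm{F}_2 .
\end{equation}

Put $X_a=2J_a/N$ and $X_+=X_1+\ic X_2$. The nonzero entries of $X_+$ are $2\sqrt{j(N-j)}/N$, $1\le j<N$, on the first superdiagonal, so $\norm{X_+}_\infty\le1$. With $\theta_j=(1-j^2/N^2)^{1/2}$, Vandermonde's identity gives
\[
\norm{X_+^\ell}^2=\frac{4^\ell(\ell!)^2}{N^{2\ell+1}}\sum_{j=1}^{N-\ell}\binom{j+\ell-1}{\ell}\binom{N-j}{\ell}
=\frac{4^\ell(\ell!)^2}{N^{2\ell+1}}\binom{N+\ell}{2\ell+1}=(\theta_1\cdots\theta_\ell)^2\norm{x_+^\ell}^2 .
\]
The quantization $p_N$ vanishes on $\Hc_\ell$ for $\ell\ge N$. For $\ell<N$ it is the equivariant isometry $\Hc_\ell\to V_\ell$ determined by
\begin{equation}\label{eq:pN}
p_N(x_+^\ell)=\gamma_\ell X_+^\ell,\qquad \gamma_\ell=(\theta_1\cdots\theta_\ell)^{-1}.
\end{equation}
It maps real functions to Hermitian matrices, and $\nabla_ap_Nf=p_N\{x_a,f\}$. Since $\gamma_\ell^{-2}\ge1-\ell^3/N^2$,
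\begin{equation}\label{eq:gamma}
1\le\gamma_\ell\le1+2\ell^3/N^2\qquad\text{if }\ell^3\le N^2/2 .
\end{equation}

Let $P(W)$ be the traceless solution of $\Delta_NP=W-\tau(W)I$. The Zeitlin model is
\begin{equation}\label{eq:Z}
\dot W+\br{P(W)}{W}=0 .
\end{equation}
As in \cite{P24}, the trace need not vanish. Adding a multiple of $I$ to a solution gives another solution. Every solution stays on the co-adjoint orbit $\{RW(0)R^*:R\in U(N)\}$, so its rank is constant. The rank-one solutions $Y=Nvv^*$ are obtained from the cubic equation $\dot v=\ic\hbar^{-1}P(Nvv^*)v$ on $\C^N$.

The velocity field of a Hermitian matrix $Y$ is $u_Y=x\times\nabla p_N^*P(Y)$. It satisfies
\begin{equation}\label{eq:err}
\norm{u_Y-u}^2=\norm{Y-p_N\omega}_{-1}^2+\sum_{\ell\ge N}\lambda_\ell^{-1}\norm{\omega_\ell}^2 .
\end{equation}
By the \emph{full-rank solution} we mean the solution $W$ of \eqref{eq:Z} with the untruncated initial value $W_0=p_N\omega_0$.

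\subsection{Coherent states}

We recall some standard facts \cite{Berezin,Lieb}. Identify $\C^N$ with the symmetric tensors in $(\C^2)^{\otimes(N-1)}$. For $x\in\Stwo$ with spherical coordinates $(\vartheta,\phi)$, put $\xi_x=(\cos\frac\vartheta2,e^{\ic\phi}\sin\frac\vartheta2)$ and $e_x=\xi_x^{\otimes(N-1)}$. The matrix $J_1+\ic J_2$ is the sum of the raising operators of the $N-1$ factors, and each of these has square zero. If $y$ has coordinates $(\vartheta',\phi')$, it follows that
\begin{equation}\label{eq:coh}
e_x^*\,p_N(x_+^\ell)\,e_y=\beta_\ell\Big(2e^{\ic\phi'}\cos\frac\vartheta2\sin\frac{\vartheta'}2\Big)^\ell(\xi_x^*\xi_y)^{N-1-\ell},\qquad
\beta_\ell^2=\prod_{j=1}^\ell\frac{N-j}{N+j}.
\end{equation}
Here $\beta_\ell>0$ and $1-\lambda_\ell/N\le\beta_\ell^2\le1$. By equivariance, the symbol $\sigma_F(x)=e_x^*Fe_x$ of $F=p_Nf$, $f\in\Hc_\ell$, equals $\beta_\ell f$. The adjoint of the symbol map is the Toeplitz quantization
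\begin{equation}\label{eq:toep}
\Tc_Nf=N\int f(x)\,e_xe_x^*\,d\mu=\sum_{\ell<N}\beta_\ell\,p_Nf_\ell,\qquad \tau(F\,\Tc_Nf)=\int f\sigma_F\,d\mu .
\end{equation}
Both maps preserve positivity, the unit and the mean.

Throughout, $c$ and $C$ are positive constants independent of $N$ and $r$. In statements about a fixed flow they may depend on $\omega_0$ and $T$. The notation $O(N^{-\infty})$ means $O(N^{-j})$ for every $j$.

\section{A priori estimates uniform in $N$}\label{sec:stab}

We first show that the factor $\hbar^{-1}$ in the bracket costs only one derivative of the rougher argument.

\begin{lemma}\label{lem:br}
There is an absolute constant $C$ such that $\norm{\br FG}\le C\ell^2\norm{F}\norm{G}_1$ for all $F\in V_\ell$ and $G\in\C^{N\times N}$. Consequently, for all $F,G\in\C^{N\times N}$,
\begin{equation}\label{eq:br}
\norm{\br FG}\le C\norm{F}_3\norm{G}_1 .
\end{equation}
\end{lemma}
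\begin{proof}
We may assume that $\ell\ge1$ and $\tau(G)=0$. The identity $[X_+^\ell,G]=\sum_{j<\ell}X_+^j[X_+,G]X_+^{\ell-1-j}$ and $\hbar^{-1}\le N/2$ give $\norm{\br{X_+^\ell}{G}}\le\sqrt2\,\ell\norm{G}_1$. If $\ell^3\le N^2/2$, the first claim follows from \eqref{eq:pN}, \eqref{eq:gamma} and \eqref{eq:avg}, with $\mathcal N(f)=\sup_{\norm{G}_1\le1}\norm{\br{p_Nf}{G}}$. Otherwise $N\le\sqrt2\,\ell^{3/2}$, and \eqref{eq:sup} gives $\norm{\br FG}\le N\norm{F}_\infty\norm{G}\le C\ell^2\norm F\norm G_1$. Finally, $\sum_\ell\ell^2\norm{F_\ell}\le C\norm{F}_3$.
\end{proof}

The next estimate makes no assumption on the rank, the spectrum or the regularity of $Y$.

\begin{proposition}\label{prop:stab}
Let $W(t)$ be a $C^1$ curve of Hermitian matrices, with residual $\mathcal R=\dot W+\br{P(W)}{W}$. Let $Y$ be any Hermitian solution of \eqref{eq:Z}. Then, with an absolute constant $C$,
\[
\norm{Y(t)-W(t)}_{-1}\le\exp\Big(C\int_0^t\norm{W}_2\,ds\Big)\Big(\norm{Y(0)-W(0)}_{-1}+\int_0^t\norm{\mathcal R}_{-1}\,ds\Big).
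\]
\end{proposition}
\begin{proof}
Put $D=Y-W$, $\Phi=P(D)$ and $P=P(W)$. Then $\dot D=-\br PD-\br\Phi Y-\mathcal R$ and $\norm{\Phi}_1=\norm{D}_{-1}$. By antisymmetry, $\ip{\Phi}{\br\Phi Y}=0$. Hence
\[
\frac12\frac{d}{dt}\norm{D}_{-1}^2=-\ip{\Phi}{\dot D}=-\ip{\br P\Phi}{\Delta_N\Phi}+\ip{\Phi}{\mathcal R}.
\]
We integrate by parts and use the Leibniz rule. Since $\ip{\br{P}{\nabla_a\Phi}}{\nabla_a\Phi}=0$, we obtain from \eqref{eq:br}
\[
-\ip{\br P\Phi}{\Delta_N\Phi}=\sum_a\ip{\br{\nabla_aP}{\Phi}}{\nabla_a\Phi}\le C\norm{P}_4\norm{\Phi}_1^2=C\norm{W}_2\norm{D}_{-1}^2 .
\]
Also $\ip{\Phi}{\mathcal R}\le\norm{D}_{-1}\norm{\mathcal R}_{-1}$. Gronwall's inequality concludes the proof.
\end{proof}

We also need consistency of the bracket. Estimates of this type are known; see \cite{CP,MV24}. We prove the form that we use.

\begin{lemma}\label{lem:cons}
For smooth $f$ and $g$, $\norm{\br{p_Nf}{p_Ng}-p_N\{f,g\}}\le CN^{-2}\norm{f}_8\norm{g}_8$.
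\end{lemma}
\begin{proof}
Let $\Mc_aG=\frac12(X_aG+GX_a)$. We claim that
\begin{equation}\label{eq:M}
\Mc_ap_Nh=\theta_{j+1}\,p_N(x_ah)_{j+1}+\theta_j\,p_N(x_ah)_{j-1},\qquad h\in\Hc_j,\quad j\le N-2 .
\end{equation}
By the Clebsch--Gordan decomposition, the left side lies in $V_{j-1}\oplus V_j\oplus V_{j+1}$, and equivariance determines each component up to a scalar. The anti-automorphism $F\mapsto e^{\ic\pi J_2}F^{\top}e^{-\ic\pi J_2}$ sends $J_a$ to $-J_a$. It therefore acts as $(-1)^j$ on $V_j$ and anticommutes with $\Mc_a$, so the component in $V_j$ vanishes. The coefficient $\theta_{j+1}$ is found by applying $\Mc:=\Mc_1+\ic\Mc_2$ to \eqref{eq:pN}. The coefficient $\theta_j$ then follows because $\Mc_a$ and multiplication by $x_a$ are self-adjoint. This proves \eqref{eq:M}. In particular, if $h$ has degree less than $n$, where $n<N$, then
\begin{equation}\label{eq:M2}
\norm{\Mc p_Nh-p_N(x_+h)}\le2n^2N^{-2}\norm{h}.
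\end{equation}

Let $f=x_+^\ell$, $g\in\Hc_{\ell'}$ and $n=\ell+\ell'$, with $\ell,\ell'\ge1$ and $n^3\le N^2/2$. Put $\Dc G=\frac12[X_+,G]=\ic N^{-1}(\nabla_1+\ic\nabla_2)G$. The operators $\Mc$ and $\Dc$ commute. For $|s|\le1$, the operator $\Mc+s\Dc$ is a convex combination of left and right multiplication by $X_+$, and hence a contraction. Thus $\varphi(s)=(\Mc+s\Dc)^\ell p_Ng$ satisfies $\norm{\varphi'''(s)}\le Cn^6N^{-3}\norm g$. By Taylor's formula and $2/(N\hbar)=\theta_1$,
\[
\br{p_Nf}{p_Ng}=\gamma_\ell\frac{\varphi(1)-\varphi(-1)}{\ic\hbar}=\gamma_\ell\theta_1\,\ell\,\Mc^{\ell-1}p_N\{x_+,g\}+O(n^6N^{-2}\norm g).
\]
On the other hand, $\{f,g\}=\ell x_+^{\ell-1}\{x_+,g\}$. By \eqref{eq:gamma} and $\ell-1$ applications of \eqref{eq:M2}, the consistency error is at most $Cn^6N^{-2}\norm g$. By \eqref{eq:avg}, it is at most $Cn^7N^{-2}\norm f\norm g$ for every $f\in\Hc_\ell$.

The last bound also holds if $n^3>N^2/2$. Indeed, each of the two brackets then has norm at most $Cn^3\norm f\norm g$, by Lemma~\ref{lem:br} and $\norm{\nabla f}_{L^\infty}\le C\ell^{3/2}\norm f$. Summing over $\ell$ and $\ell'$ proves the lemma.
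\end{proof}

\begin{proposition}\label{prop:full}
Let $\omega_0$ be smooth. Every Hermitian solution $Y$ of \eqref{eq:Z} satisfies
\begin{equation}\label{eq:main}
\sup_{t\le T}\norm{u_{Y(t)}-u(t)}\le C\big(\norm{Y(0)-W_0}_{-1}+N^{-2}\big).
\end{equation}
Moreover, the full-rank solution satisfies $\sup_N\sup_{t\le T}\norm{W(t)}_k<\infty$ for every $k$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cons}, the curve $p_N\omega(t)$ has residual $O(N^{-2})$. Proposition~\ref{prop:stab} and \eqref{eq:err} give \eqref{eq:main}.

Let $k\ge3$ be an integer, apply $k$ derivatives to \eqref{eq:Z}, and pair with the same derivative of $W$. The term in which no derivative falls on $P(W)$ vanishes. If $b$ derivatives fall on $P(W)$, then \eqref{eq:br} bounds the bracket by $C\norm{W}_{b+1}\norm{W}_{k-b+1}$ for $1\le b<k$, and by $C\norm{W}_3\norm{W}_{k-1}$ for $b=k$. In each product the indices lie in $[2,k]$ and add up to $k+2$. Interpolation yields
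\begin{equation}\label{eq:Hk}
\frac{d}{dt}\norm{W}_k\le C_k\norm{W}_2\norm{W}_k .
\end{equation}
As long as $\norm{W-p_N\omega}_2\le1$, this bounds $\norm{W}_3$ independently of $N$, and then
\[
\norm{W-p_N\omega}_2\le\norm{W-p_N\omega}_{-1}^{1/4}\norm{W-p_N\omega}_3^{3/4}\le CN^{-1/2}.
\]
For large $N$ the condition therefore persists on $[0,T]$, and \eqref{eq:Hk} gives the claim. The finitely many remaining $N$ are covered by the conservation of $\norm W$.
\end{proof}

\begin{remark}\label{rem:svd}
Let $\omega_0$ be smooth, and let $Y(0)$ be the truncation of $W_0$ to its $r$ eigenvalues of largest modulus, as in \cite{P24}. Propositions~\ref{prop:stab} and~\ref{prop:full} give $\norm{Y(t)-W(t)}_{-1}\le C\norm{Y(0)-W_0}$ on $[0,T]$, uniformly in $N$. However, $\norm{Y(t)}^2\le(r/N)\norm{W_0}_\infty^2\le Cr/N$. Thus $u_{Y(t)}\to0$ if $r=o(N)$, and a different initial matrix is needed.
\end{remark}

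\section{Approximation on a prescribed co-adjoint orbit}\label{sec:orbit}

For a Hermitian matrix $F$, a real function $f\in L^\infty$ and $s\in[0,1]$, put
\begin{align*}
\kappa_F(s)&=\max\{\tau(FG):\ 0\le G\le I,\ \tau(G)=s\},\\
\kappa_f(s)&=\max\Big\{\int fg\,d\mu:\ 0\le g\le1,\ \int g\,d\mu=s\Big\}.
\end{align*}
These functions are continuous and concave, and they are nonnegative if the mean is zero. The number $N\kappa_F(j/N)$ is the sum of the $j$ largest eigenvalues of $F$, and $\kappa_F$ is linear between the points $j/N$. For traceless $F$ and $\Lambda$, one says that $\Lambda$ \emph{majorizes} $F$ if $\kappa_F\le\kappa_\Lambda$. In that case, by Horn's theorem \cite{Horn}, some Hermitian matrix with the spectrum of $\Lambda$ has the eigenvalues of $F$ as its diagonal entries.

\begin{theorem}\label{thm:orbit}
Let $\omega_0\in L^\infty(\Stwo)$, and let $u$ be the velocity of the corresponding Euler flow. Let $\Lambda_N$ be traceless Hermitian $N\times N$ matrices with $\norm{\Lambda_N}=o(N/\sqrt{\log N})$. The following are equivalent.
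\begin{enumerate}
\item[(i)] There are solutions $Y_N$ of \eqref{eq:Z} on the co-adjoint orbits of $\Lambda_N$ such that
\[
\sup_{t\le T}\norm{u_{Y_N(t)}-u(t)}\to0\qquad\text{as }N\to\infty .
\]
\item[(ii)] $\liminf_{N\to\infty}\kappa_{\Lambda_N}(s)\ge\kappa_{\omega_0}(s)$ for every $s\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Let $g$ be smooth, with $0\le g\le1$ and mean $s$. Then $\Tc_Ng$ is admissible in the definition of $\kappa_{Y_N(0)}(s)=\kappa_{\Lambda_N}(s)$. By \eqref{eq:toep} and \eqref{eq:err},
\[
\kappa_{\Lambda_N}(s)\ge\ip{W_0}{\Tc_Ng}-\norm{Y_N(0)-W_0}_{-1}\norm{g}_1\longrightarrow\int\omega_0g\,d\mu .
\]
The heat semigroup preserves the constraints on $g$, so smooth $g$ suffice to compute $\kappa_{\omega_0}(s)$. This proves (ii).

Assume (ii), and suppose first that $\omega_0$ is smooth. By \eqref{eq:main}, it is enough to show that the distance in $\norm{\cdot}_{-1}$ from $W_0$ to the orbit of $\Lambda_N$ tends to zero. Let $A=\Tc_N\omega_0$, so that $\norm{A-W_0}\to0$ and $\norm A_\infty\le\norm{\omega_0}_{L^\infty}$. Since $\tau(AG)=\int\omega_0\sigma_G\,d\mu$, we have $\kappa_A\le\kappa_{\omega_0}$; this is the Berezin--Lieb argument.

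Fix an integer $M\ge2$. Work in an eigenbasis of $A$, ordered by decreasing eigenvalues, and split it into $M$ consecutive blocks that end at the indices $Ns_i=\lfloor iN/M\rfloor$. For large $N$ the block sizes $n_i$ lie between $N/(2M)$ and $2N/M$. Replace the eigenvalues in each block by their average, and call the result $A'$. The oscillations of the eigenvalues within the blocks add up to at most $2\norm{A}_\infty$, so $\norm{A-A'}^2\le8\norm{A}_\infty^2/M$. Thus $A''=(1-1/M)A'$ satisfies $\norm{A-A''}\le CM^{-1/2}$.

We claim that $\Lambda_N$ majorizes $A''$ for large $N$. This is clear if $\omega_0=0$. Otherwise $\kappa_{\omega_0}>0$ on $(0,1)$. For $0<i<M$ we have $s_i\to i/M$, and concavity gives $\kappa_{\Lambda_N}(s_i)\ge(Ms_i/i)\kappa_{\Lambda_N}(i/M)$. Hence (ii) implies, for large $N$,
\[
\kappa_{A''}(s_i)=(1-1/M)\kappa_A(s_i)\le(1-1/M)\kappa_{\omega_0}(s_i)\le\kappa_{\Lambda_N}(s_i).
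\]
Both $\kappa_{A''}$ and $\kappa_{\Lambda_N}$ vanish at $0$ and $1$. The first is linear between the $s_i$ and the second is concave, so the claim follows.

By Horn's theorem, some $Y'$ on the orbit of $\Lambda_N$ has diagonal $A''$. Let $Y=RY'R^*$, where $R$ is Haar distributed in the block-diagonal group $U(n_1)\times\dots\times U(n_M)$. Then $\E Y=A''$. Under this group, the orthogonal complement of the block-scalar matrices splits into the off-diagonal blocks and the traceless diagonal blocks. These are pairwise inequivalent irreducible representations. Their dimensions $n_in_j$ and $n_i^2-1$ are at least $cN^2/M^2$. Schur orthogonality therefore gives $\E|\ip{T_{\ell m}}{Y-A''}|^2\le CM^2N^{-2}\norm{\Lambda_N}^2$, and so
\[
\E\norm{Y-A''}_{-1}^2\le\frac{CM^2\norm{\Lambda_N}^2}{N^2}\sum_{\ell=1}^{N-1}\frac{2\ell+1}{\lambda_\ell}\le CM^2\norm{\Lambda_N}^2\frac{\log N}{N^2}\longrightarrow0 .
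\]
The upper limit of the distance from $W_0$ to the orbit is thus at most $CM^{-1/2}$. Since $M$ is arbitrary, (i) holds for smooth data.

For $\omega_0\in L^\infty$ and $\eta>0$, let $u^\eta$ be the flow with initial vorticity $e^{\eta\Delta}\omega_0$. Since $\kappa_{e^{\eta\Delta}\omega_0}\le\kappa_{\omega_0}$, the smooth case applies to $u^\eta$. Hence the smallest value of $\sup_{t\le T}\norm{u_{Y(t)}-u(t)}$ over solutions on the orbit of $\Lambda_N$ has upper limit at most $\sup_{t\le T}\norm{u^\eta(t)-u(t)}$. This tends to zero with $\eta$.
\end{proof}

\begin{corollary}\label{cor:one}
Let $\omega_0\in L^\infty(\Stwo)$ and $\rho>0$. There are rank-one solutions $Y_N$ of \eqref{eq:Z}, with nonzero eigenvalue $\rho N$, such that $\sup_{t\le T}\norm{u_{Y_N(t)}-u(t)}\to0$, if and only if $\omega_0\ge-\rho$ almost everywhere. In particular, every Euler flow with bounded vorticity is such a limit.
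\end{corollary}
\begin{proof}
Subtracting $\rho I$ reduces the problem to $\Lambda_N=\rho(Nvv^*-I)$ with $|v|=1$. Then $\norm{\Lambda_N}\le\rho\sqrt N$, and $\kappa_{\Lambda_N}(s)=\rho(1-s)$ for $s\ge1/N$. As $\omega_0$ has zero mean, condition (ii) says that $\int(\omega_0+\rho)(1-g)\,d\mu\ge0$ whenever $0\le g\le1$. This is equivalent to $\omega_0\ge-\rho$.
\end{proof}

\section{Optimal error of rank-$r$ solutions}\label{sec:rate}

Recall that $\varepsilon(r,N)^2=\log(eN/r)/(rN)$. For $1\le r\le N$ we have $N^{-1}\le\varepsilon(r,N)\le1$.

\begin{theorem}\label{thm:rate}
Let $\omega_0$ be smooth and nonzero. There are $c,C>0$, depending only on $\omega_0$ and $T$, with the following properties.
\begin{enumerate}
\item[(a)] For $1\le r\le N$ there is a solution $Y$ of \eqref{eq:Z} of rank $r$ such that
\[
\sup_{t\le T}\norm{u_{Y(t)}-u(t)}\le C\varepsilon(r,N).
\]
\item[(b)] For $1\le r\le cN$, every $t\in[0,T]$ and every Hermitian matrix $Y$ of rank at most $r$,
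\[
\norm{u_Y-u(t)}\ge c\,\varepsilon(r,N).
\]
\end{enumerate}
\end{theorem}

Part (b) does not use the evolution equation. It therefore applies to every method whose output is the velocity of a matrix of rank at most $r$.

\subsection{Construction of the initial condition}

We first approximate the identity by a matrix of rank $r$. The construction uses the random and periodic probing vectors familiar from the estimation of matrix diagonals \cite{BKS}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Let $z_1,\dots,z_N$ be independent and uniformly distributed on the unit circle. Define $Q_{jk}=z_j\bar z_k$ if $j\equiv k\pmod r$, and $Q_{jk}=0$ otherwise. The matrix $Q$ has one rank-one block for each residue class, so its rank is $r$.

The coefficient $\ip{T_{\ell m}}{Q-I}$ vanishes unless $m$ is a nonzero multiple of $r$. For such $m$, the random variables $z_j\bar z_{j+m}$ are orthonormal, and the squared moduli of the entries of $T_{\ell m}$ add up to $N$. Hence $\E|\ip{T_{\ell m}}{Q-I}|^2=1/N$, and
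\begin{equation}\label{eq:Q}
\E\norm{Q-I}_{-1}^2=\frac2N\sum_{1\le k<N/r}\ \sum_{\ell=kr}^{N-1}\frac1{\ell(\ell+1)}\le\frac2N\sum_{1\le k<N/r}\frac1{kr}\le2\varepsilon(r,N)^2 .
\end{equation}
So $\norm{Q-I}_{-1}\le2\varepsilon(r,N)$ with probability at least $1/2$. Fix such a $Q$, and put
\[
\rho=1+\norm{W_0}_\infty,\qquad B=(W_0+\rho I)^{1/2},\qquad Y(0)=BQB .
\]
Since $B\ge I$, the matrix $Y(0)$ has rank $r$. Differentiating $B^2=W_0+\rho I$ and solving the resulting Sylvester equation gives $\nabla_aB=\int_0^\infty e^{-sB}(\nabla_aW_0)e^{-sB}ds$. By \eqref{eq:sup}, both $\norm{B}_\infty$ and $\norm{\nabla_aB}_\infty$ are bounded independently of $N$. The Leibniz rule then gives $\norm{BGB}_1\le C\norm{G}_1$ for traceless $G$. For such $G$, since $\tau(Q-I)=0$,
\[
|\ip{G}{Y(0)-W_0}|=|\ip{BGB}{Q-I}|\le C\norm{G}_1\norm{Q-I}_{-1}.
\]
Thus $\norm{Y(0)-W_0}_{-1}\le C\varepsilon(r,N)$, and \eqref{eq:main} concludes the proof.
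\end{proof}

\subsection{The lower bound}

The idea is that a low-pass filter can increase the rank only by a controlled factor. A matrix of low rank must then carry energy of order $1/(rN)$ at each dyadic scale between $\ell\approx\sqrt{rN}$ and $\ell\approx N$, in the smoothed sense of \eqref{eq:scale} below. The effect is analogous to the ``clear area'' bound for radar ambiguity functions \cite{PH}.

\begin{lemma}\label{lem:rank}
If $q$ is a polynomial of degree less than $d$, then $\rank q(-\Delta_N)Y\le d^2\rank Y$.
\end{lemma}
\begin{proof}
We have $-\Delta_NY=\frac12(N^2-1)Y-2\sum_aJ_aYJ_a$. So the range of $q(-\Delta_N)Y$ lies in the span of the vectors $Fy$, where $y$ is in the range of $Y$ and $F$ is a product of at most $d-1$ spin matrices. By the Clebsch--Gordan rule these products lie in $\bigoplus_{\ell<d}V_\ell$, which has dimension at most $d^2$.
\end{proof}

We use Fej\'er filters. Write $\lambda=N^2\sin^2\phi$ for $0\le\lambda\le N^2$, and set
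\[
q_d(\lambda)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^2=\sum_{|k|<d}\frac{d-|k|}{d^2}\cos2k\phi .
\]
This is a polynomial of degree $d-1$ in $\lambda$, with $q_d(0)=1$. Using $1-\cos2k\phi\le2k^2\sin^2\phi$ for the last inequality, we have
\begin{equation}\label{eq:fejer}
0\le q_d(\lambda)\le\min\Big\{1,\frac{N^2}{d^2\lambda}\Big\},\qquad 1-q_d(\lambda)\le\frac{2d^2\lambda}{N^2}.
\end{equation}
The Cauchy--Schwarz inequality for the singular values of a matrix $Z$ gives
\begin{equation}\label{eq:CS}
|\ip ZG|\le\Big(\frac{\rank Z}{N}\Big)^{1/2}\norm{Z}\norm{G}_\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Since $N\ge1/c$, we may assume that $N$ is large. Put $F=p_N\omega(t)$. By smoothness and conservation of enstrophy, there are $b,\Gamma>0$, independent of $t$ and $N$, such that $\norm F^2\ge3b$ and $\norm F_\infty,\norm F_1\le\Gamma$. Write $Y=mI+F+D$ with $m=\tau(Y)$. By \eqref{eq:err}, it suffices to bound $\norm{D}_{-1}$ from below. Since $\varepsilon(r,N)\le1$, we may assume that $\norm{D}_{-1}\le b/\Gamma$.

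Let $d\ge1$ be an integer with $\alpha:=rd^2/N\le\alpha_0$, where $\alpha_0\le1/2$ is chosen below. Write $q=q_d(-\Delta_N)$ and $Z=qY=mI+qF+qD$. By Lemma~\ref{lem:rank}, $\rank Z\le\alpha N$. By \eqref{eq:fejer} and $d^2\le N$,
\[
\ip ZF\ge\norm F^2-\frac{2}{N}\norm F_1^2-\norm D_{-1}\norm F_1\ge b .
\]
Taking $G=F$ in \eqref{eq:CS} gives $\norm Z\ge b/(\Gamma\sqrt\alpha)$. Taking $G=I$ gives $m^2\le\norm{Z}^2/2$. Therefore
\[
\norm{qF+qD}^2=\norm Z^2-m^2\ge\frac{b^2}{2\Gamma^2\alpha}.
\]
Since $\norm{qF}\le\Gamma$, we can choose $\alpha_0$, depending only on $b$ and $\Gamma$, so that $\norm{qD}^2\ge c/\alpha$. In other words,
\begin{equation}\label{eq:scale}
\frac{d^2}{N^2}\norm{q_d(-\Delta_N)D}^2\ge\frac{c}{rN}\qquad\text{whenever }d^2\le\alpha_0N/r .
\end{equation}

We sum over $d=1,2,4,\dots$. By \eqref{eq:fejer},
\[
\sum_{d=1,2,4,\dots}\frac{d^2}{N^2}q_d(\lambda)^2\le\frac1\lambda\sum_{d=1,2,4,\dots}\min\Big\{\frac{d^2\lambda}{N^2},\frac{N^2}{d^2\lambda}\Big\}\le\frac3\lambda .
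\]
So the left sides of \eqref{eq:scale} add up to at most $3\norm D_{-1}^2$. If $r\le\alpha_0N$, the number of admissible $d$ is $1+\lfloor\log_4(\alpha_0N/r)\rfloor\ge c\log(eN/r)$. Hence $\norm D_{-1}^2\ge c\,\varepsilon(r,N)^2$.
\end{proof}

\section{Approximation of the stream function}\label{sec:filter}

The lower bound is caused by small scales. We now show that, for smooth data, these scales can be kept out of both the stream matrix and the output. Let $\Pi_L$ be the orthogonal projection onto $V_1\oplus\dots\oplus V_L$, and consider
\begin{equation}\label{eq:ZL}
\dot Z+\br{P(\Pi_LZ)}{Z}=0 .
\end{equation}
This is an isospectral Lie--Poisson system with the rotation-invariant Hamiltonian $\frac12\norm{\Pi_LZ}_{-1}^2$. It is a variant of the truncated model of \cite[Section 5]{P24}. That model truncates the order $m$, whereas we truncate the degree $\ell$, as in \cite{CEV}. For $Z=Nvv^*$, equation \eqref{eq:ZL} is solved by
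\begin{equation}\label{eq:v}
\dot v=\ic\hbar^{-1}P\big(\Pi_L(Nvv^*)\big)v,\qquad v\in\C^N .
\end{equation}
In this section, constants may also depend on the exponent $\delta$.

\begin{theorem}\label{thm:filter}
Let $\omega_0$ be smooth, and let $W$ be the full-rank solution of \eqref{eq:Z}. Fix $0<\delta<1/2$ and put $L=\lfloor N^\delta\rfloor$. For large $N$ there is a rank-one solution $Z$ of \eqref{eq:ZL} such that, for every $s\ge0$,
\[
\sup_{t\le T}\norm{\Pi_LZ(t)-W(t)}_s=O(N^{-\infty}).
\]
Consequently, uniformly on $[0,T]$, the velocity of $\Pi_LZ(t)$ differs from $u(t)$ by $O(N^{-2})$ in $L^2$, and the ordered eigenvalues of $\Pi_LZ(t)$ differ from those of $W_0$ by $O(N^{-\infty})$.
\end{theorem}

\subsection{A rank-one matrix with prescribed large scales}

We use well-separated spherical designs \cite[Theorem 1]{BRV}. For every $K\ge1$ there are points $y_1,\dots,y_M\in\Stwo$, with $M\le CK^2$ and mutual distances at least $c_0/K$, such that $M^{-1}\sum_if(y_i)=\int f\,d\mu$ for all polynomials $f$ of degree at most $2K$. The constants $C$ and $c_0$ are absolute. For $\omega_0=0$, the vector constructed below is an approximately anticoherent spin state in the terminology of \cite{BDGM}.

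\begin{lemma}\label{lem:init}
Let $\omega_0$ be smooth, $0<\nu<1/2$ and $K=\lfloor N^\nu\rfloor$. For large $N$ there is $v_0\in\C^N$, with $c\le|v_0|\le C$, such that $\norm{\Pi_K(Nv_0v_0^*-W_0)}=O(N^{-\infty})$.
\end{lemma}
\begin{proof}
For large $N$ we have $\beta_\ell\ge1/2$ for all $\ell\le K$. Define
\[
\rho=1+2\sum_{\ell\ge1}\norm{(\omega_0)_\ell}_{L^\infty},\qquad a=\rho+\sum_{\ell=1}^K\beta_\ell^{-1}(\omega_0)_\ell,\qquad v_0=\sum_{i=1}^M\sqrt{\frac{a(y_i)}M}\;e_{y_i}.
\]
Then $1\le a\le2\rho$, and $\Tc_Na=\rho I+\Pi_KW_0$ by \eqref{eq:toep}. Let $F\in V_\ell$ with $0\le\ell\le K$, and expand $\tau(FNv_0v_0^*)=v_0^*Fv_0$ as a double sum. Since $a\sigma_F$ has degree at most $2K$, the diagonal terms add up to $\int a\sigma_F\,d\mu=\tau(F\,\Tc_Na)$.

For the other terms, let $x$ and $y$ have geodesic distance $\eta\ge c_0/K$. In \eqref{eq:coh} we have
\[
|\xi_x^*\xi_y|=\cos\frac\eta2\le e^{-\eta^2/8},\qquad
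2\cos\frac\vartheta2\sin\frac{\vartheta'}2=\sin\frac{\vartheta'+\vartheta}2+\sin\frac{\vartheta'-\vartheta}2\le e^{\eta/2}.
\]
Moreover, $\ell\eta\le K^2\eta^2/c_0$ and $K^2=o(N)$. So the modulus of \eqref{eq:coh} is at most $e^{-N\eta^2/16}\le e^{-cN/K^2}$ for large $N$. Apply \eqref{eq:avg} to the supremum of $|e_x^*(p_Nf)e_y|$ over all such pairs $x,y$. This gives $|e_x^*Fe_y|\le3Ke^{-cN/K^2}\norm F$, which also holds for $\ell=0$. The off-diagonal terms therefore contribute at most $6\rho MKe^{-cN/K^2}\norm F$.

Taking $F=T_{\ell m}^*$ for $1\le\ell\le K$ proves the estimate. Taking $F=I$ shows that $|v_0|^2\to\rho$.
\end{proof}

\subsection{A priori error estimates}

For an integer $k\ge1$, define a seminorm that is weak above degree $L$:
\[
\tn{D}^2=\sum_{\ell\ge1}\frac{\norm{D_\ell}^2}{1+(\lambda_\ell/L^2)^k}.
\]
Since $\lambda_L\le2L^2$,
\begin{equation}\label{eq:low}
\norm{\Pi_LD}_s\le C_{k,s}L^s\tn D,\qquad s\ge0 .
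\end{equation}

\begin{lemma}\label{lem:weak}
Let $W$ be a Hermitian solution of \eqref{eq:Z}. Let $\Psi(t)=\Pi_L\Psi(t)$ be Hermitian and continuous in time, and let $Z$ be a Hermitian solution of $\dot Z+\br\Psi Z=0$. Then $D=Z-W$ satisfies, for almost every $t$,
\[
\frac{d}{dt}\tn D\le C_k\norm{\Psi}_4\tn D+C\norm{W}_3\norm{\Psi-P(W)}_1,
\]
with constants independent of $N$ and $L$.
\end{lemma}
\begin{proof}
Define the traceless matrix $G$ by $G+L^{-2k}(-\Delta_N)^kG=D-\tau(D)I$. Then $\tn D^2=\ip GD=\norm G^2+L^{-2k}\norm G_k^2$, and hence $\norm G_j\le L^j\tn D$ for $0\le j\le k$. Since $\dot D=-\br\Psi D-\br{\Psi-P(W)}{W}$,
\[
\frac12\frac{d}{dt}\tn D^2=\ip{\br\Psi G}{D}-\ip{G}{\br{\Psi-P(W)}{W}} .
\]
By \eqref{eq:br}, the last term is at most $C\tn D\norm W_3\norm{\Psi-P(W)}_1$ in modulus. As $\ip{\br\Psi G}{G}=0$, the first term equals
\[
L^{-2k}\sum_{a_1,\dots,a_k}\ip{\nabla_{a_1}\cdots\nabla_{a_k}\br\Psi G}{\nabla_{a_1}\cdots\nabla_{a_k}G}.
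\]
Expand by the Leibniz rule. The terms with no derivative on $\Psi$ vanish by antisymmetry. By \eqref{eq:br} and $\norm{\Psi}_{b+3}\le(2L)^{b-1}\norm\Psi_4$, the others are bounded by
\[
C_kL^{-2k}\sum_{b=1}^k\norm{\Psi}_{b+3}\norm G_{k-b+1}\norm G_k\le C_k\norm\Psi_4\tn D^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Fix $\nu\in(\delta,1/2)$, take $v_0$ from Lemma~\ref{lem:init}, and let $Z(0)=Nv_0v_0^*$. This choice does not depend on $k$. Put $D=Z-W$. Since $\norm{Z(0)}=\sqrt N|v_0|^2$,
\begin{equation}\label{eq:D0}
\tn{D(0)}\le\norm{\Pi_KD(0)}+(L/K)^k\norm{D(0)}\le C_kN^{1/2-k(\nu-\delta)} .
\end{equation}
By Proposition~\ref{prop:full}, $W$ is bounded in every Sobolev norm, so $\norm{W-\Pi_LW}_s=O(N^{-\infty})$ for every $s$. For $\Psi=P(\Pi_LZ)$, estimate \eqref{eq:low} then gives
\begin{equation}\label{eq:Psi}
\norm\Psi_4\le C+C_kL^2\tn D,\qquad \norm{\Psi-P(W)}_1\le C_k\tn D+O(N^{-\infty}).
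\end{equation}
As long as $L^2\tn D\le1$, Lemma~\ref{lem:weak} and Gronwall's inequality yield $\tn{D(t)}\le C_kN^{1/2-k(\nu-\delta)}$. Since $L^2\le N$, this condition persists on $[0,T]$ if $k(\nu-\delta)\ge2$ and $N$ is large. As $k$ is arbitrary, \eqref{eq:low} proves the first claim. The statement on the velocity follows from \eqref{eq:main} with $Y=W$. The statement on the eigenvalues follows from \eqref{eq:sup} and Weyl's inequality.
\end{proof}

The range of $\delta$ cannot be extended beyond $1/2$, even at the initial time.

\begin{proposition}
Let $\omega_0$ be smooth and nonzero, $1/2<\delta<1$ and $L=\lfloor N^\delta\rfloor$. No sequence of Hermitian rank-one matrices $Z$ satisfies $\norm{\Pi_LZ-W_0}\to0$.
\end{proposition}
\begin{proof}
Suppose that such a sequence exists, and put $m=\tau(Z)$. Since $Z$ has rank one, $\norm Z=\sqrt N|m|$ and $|\ip ZG|\le|m|\norm G_\infty$. Taking $G=p_N(\omega_0)_\ell$, for a fixed $\ell$ with $(\omega_0)_\ell\ne0$, shows that $|m|\ge c$ for large $N$.

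Let $d=\lfloor N^\zeta\rfloor$ with $1-\delta<\zeta<1/2$. Fix $j$ so large that $N(N/(dL))^{4j}\to0$. The matrix $Z'=q_d(-\Delta_N)^jZ$ has $\tau(Z')=m$ and, by Lemma~\ref{lem:rank}, rank at most $(jd)^2$. By \eqref{eq:CS} and \eqref{eq:fejer},
\[
\frac{Nm^2}{(jd)^2}\le\norm{Z'}^2\le m^2+\norm{\Pi_LZ}^2+\Big(\frac N{dL}\Big)^{4j}Nm^2 .
\]
Since $N/d^2\to\infty$, this forces $\norm{\Pi_LZ}\to\infty$, a contradiction.
\end{proof}

\subsection{Time integration and computational complexity}

Suppose that $v_0$ and the matrices $T_{\ell m}$ with $\ell\le L$ have been computed. Each $T_{\ell m}$ has at most $N$ nonzero entries. Thus the coefficients $v^*T_{\ell m}^*v$ and the matrix $P(\Pi_L(Nvv^*))$ are obtained in $O(NL^2)$ operations. This matrix has bandwidth $L$, so applying it to a vector costs $O(NL)$. One evaluation of the vector field \eqref{eq:v} therefore costs $O(N^{1+2\delta})$ operations.

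We check that this saving is not lost to a restriction on the time step. Let $\Delta t=T/N$ and $t_n=n\Delta t$. Given $v_n$, put $Z_n=Nv_nv_n^*$ and $\Psi_n=P(\Pi_LZ_n)$, with $\Psi_{-1}=\Psi_0$. Starting from $w_{-1}=0$ and $w_0=v_n$, compute
\begin{equation}\label{eq:scheme}
w_{j+1}=\frac{\ic\,\Delta t}{(j+1)\hbar}\big(\Psi_nw_j+(\Psi_n-\Psi_{n-1})w_{j-1}\big),\qquad
w=\sum_{j=0}^{\lceil4\log_2N\rceil}w_j,\qquad v_{n+1}=\frac{|v_0|}{|w|}\,w .
\end{equation}
The scheme is explicit. It is isospectral because $|v_n|$ is constant. We do not claim that it is a Lie--Poisson integrator.

\begin{proposition}\label{prop:time}
Under the assumptions of Theorem~\ref{thm:filter}, let $v_0$ be the vector chosen in its proof. For large $N$, the scheme \eqref{eq:scheme} satisfies
\[
\max_{0\le n\le N}\Big(\norm{\Pi_LZ_n-W(t_n)}+\norm{u_{\Pi_LZ_n}-u(t_n)}\Big)\le CN^{-2}.
\]
The arithmetic complexity of all $N$ steps together is $O(N^{2+2\delta})$.
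\end{proposition}
\begin{proof}
One step costs $O(NL^2+NL\log N)$ operations, which gives the complexity. By \eqref{eq:D0}, we can fix $k$ such that $\tn{Z_0-W_0}\le CN^{-2}$. Let $E_n=\max_{i\le n}\tn{Z_i-W(t_i)}$, and assume inductively that $L^2E_n\le1$. By \eqref{eq:Psi} and \eqref{eq:sup}, $\norm{\Psi_i}_4$ and $\norm{\Psi_i}_\infty$ are bounded for $i\le n$.

For $t=t_n+s\Delta t$, put $\Psi(t)=\Psi_n+s(\Psi_n-\Psi_{n-1})$. The $w_j$ are the Taylor coefficients, in the variable $s$, of the solution of $\dot v=\ic\hbar^{-1}\Psi v$ with $v(t_n)=v_n$. This solution is entire in $s$. Since $\Delta t/\hbar\le T/2$, it is bounded by a constant for complex $|s|\le2$. Hence $|w_j|\le C2^{-j}$ and $|w-v(t_{n+1})|\le CN^{-4}$. As $|v(t_{n+1})|=|v_0|$, we also have $|v_{n+1}-v(t_{n+1})|\le CN^{-4}$. Therefore
\[
\norm{Z_{n+1}-Nv(t_{n+1})v(t_{n+1})^*}\le CN^{-7/2}.
\]

By \eqref{eq:Z}, \eqref{eq:br} and Proposition~\ref{prop:full}, $\dot W$ and $\ddot W$ are bounded in every Sobolev norm, uniformly in $N$. Together with \eqref{eq:Psi}, this gives $\norm{\Psi(t)-P(W(t))}_1\le C(E_n+N^{-2})$ on $[t_n,t_{n+1}]$ for $n\ge1$. For $n=0$ the bound is $CN^{-1}$. Lemma~\ref{lem:weak} now yields
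\[
E_1\le CN^{-2},\qquad E_{n+1}\le(1+C/N)E_n+CN^{-3}\quad(n\ge1).
\]
Thus $E_{n+1}\le CN^{-2}$, with $C$ independent of $n<N$, which closes the induction for large $N$. The error bound follows from \eqref{eq:low} and \eqref{eq:main}.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

On bounded time intervals, the rank-one orbits of the Zeitlin model approximate every Euler flow with bounded vorticity. For smooth nonzero flows and $r\le cN$, the price of rank $r$ is an error of exact order $\varepsilon(r,N)$ in the energy norm. Truncating the stream matrix and the output removes this error and recovers the full-rank solution to all orders.

The results have three limitations. First, they are asymptotic in $N$. The constants depend on the data, on $T$ and, in Section~\ref{sec:filter}, on $\delta$, and we have not tested the constructions numerically. Second, the rates need smooth data; for bounded vorticity we prove convergence without a rate. Third, the Casimirs that a rank-one solution conserves exactly are not those of the physical vorticity. Theorem~\ref{thm:filter} recovers the spectrum of $W_0$ only on bounded time intervals, so it gives no information on long-time statistics. How long the rank-one dynamics follows the full-rank dynamics remains open.

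\end{document}
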